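# Neural-Operator Feedback Linearization of a Hyperbolic Volterra PDE: Short Proofs of Lipschitz Continuity and Local Practical Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krstic showed that the truncated Volterra controller of a nonlinear transport equation is jointly Lipschitz on bounded sets of plants and states, and that a neural surrogate of it gives local practical stability. We give shorter proofs of both theorems, with the original constants. The first reduces to counting the terms of the controller. The second follows from a single contraction on the whole time axis. Its hypotheses remain factorially bounded plant coefficients, a small initial state, small approximation errors, a surrogate with Lipschitz constant below one, and a spatial Lipschitz bound on the trajectory. It is stated with an index corrected in the printed kernel formula.

## 1 Introduction

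This note simplifies the proofs of the two principal results of Krstic [1]: the joint Lipschitz property of a truncated backstepping controller (Theorem 1 there), and local practical stability under its neural-operator surrogate (Theorem 3 there).

Backstepping by Volterra series is due to Vazquez and Krstic [5], for parabolic plants. Krstic [3] carried it over to transport equations, where the map $w=u-K[u]$ removes the nonlinearity. He analyzed the truncated feedback in [2] and its neural approximation in [1]. The later paper [4] concerns a different loop, with adaptation and learned kernels. We know of no other proof of the two theorems of [1].

The Lipschitz proof in [1] uses four lemmas, which estimate the coupling operator, the kernels, differences of kernels, and the state integrals. We estimate none of these. The controller is a finite sum of integrals of products, and it suffices to count them. The two recursions that define the constants in [1] majorize a counting polynomial and its derivative.

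The stability proof in [1] draws on two contractions from [2], one for local existence and one for inverting $I-K$. It continues the solution by a blow-up alternative, and then obtains decay from a recursion for tail suprema. We instead write down the decay envelope first, and solve $u=K[u]+w$ once, for all times, among the functions lying under it. Local existence, continuation, the inverse transformation and the analysis of tail suprema all drop out.

The tools are classical. Obtaining existence, uniqueness and stability from one fixed point is the method developed by Burton [7] for functional differential equations. We also use Bielecki's exponential weight [8], McShane's extension [9] and Cauchy's method of majorants. The equation $u=K[u]+w$ is used at a fixed time in [2,3] to invert the transformation. Karafyllis and Krstic [6] study transport loops as delay equations in weighted sup-norms.

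Relative to [1], the note provides: (i) a counting proof of the Lipschitz theorem; (ii) a one-contraction proof of the stability theorem under its original hypotheses; and (iii) a single estimate that implies all four stability bounds, without the extra initial-state restriction that [1] places on the fourth. No lemma of [1–4] is assumed. In particular, we prove the target equation and the kernel growth bound, both of which [1] imports.

Sections 2–4 treat the controller and its Lipschitz property. Sections 5–6 set up the closed loop, Sections 7–8 state and prove stability, and Section 9 concludes. Appendix A supplies the kernel constants.

## 2 Operator Definition

Write $\|\cdot\|$ for the $L^\infty(0,1)$ norm, $u(t)$ for $u(\cdot,t)$, and $v^{\otimes n}(\xi)$ for $v(\xi_1)\cdots v(\xi_n)$. The plant is

$$u_t=u_x+F[u],\qquad u(1,t)=U(t),\qquad u(\cdot,0)=u_0, \tag{1}$$

$$F=\sum_{n\ge2}F_n,\qquad F_n[v](x)=\int_{T_n(x)}f_n(x,\xi)\,v^{\otimes n}(\xi)\,d\xi, \tag{2}$$

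where $T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}$. Functions on $T_n(x)$ are extended symmetrically to $[0,x]^n$.

**Assumption 1.** The $f_n$ are Borel, and $|f_n|\le D_f\,n!/\rho_f^{\,n-1}$ for some $D_f,\rho_f>0$.

For $\xi\in T_n(x)$, the backstepping kernels are

$$k_n(x,\xi)=-\int_0^{\xi_n}h_n(x-\sigma,\xi-\sigma)\,d\sigma,\qquad h_n=f_n-\sum_{m=2}^{n-1}B_n^m[k_{n-m+1},f_m], \tag{3}$$

where $\sigma$ is subtracted from every coordinate, and

$$B_n^m[k,f](x,\xi)=\sum_{\substack{S\subset\{1,\dots,n\}\\|S|=m}}\ \int_{\max\xi_S}^{x}k(x,s,\xi_{S^c})\,f(s,\xi_S)\,ds. \tag{4}$$

Define $K_n$ and $K$ as in (2), with $k_n$ in place of $f_n$. For $\mathbf f=(f_2,\dots,f_N)$, the truncated controller is

$$\mathcal U_N(\mathbf f,v)=\sum_{n=2}^N K_n[v](1). \tag{5}$$

**Definition 1 (Admissible classes).** The class $\mathcal F_N^\star(B_f,L_f)$ consists of the tuples $\mathbf f$ whose entries are $L_f$-Lipschitz and bounded by $B_f$. Its norm is $\|\mathbf f\|_\star=\max_n\sup|f_n|$. The class $\mathcal V(R,L_u)$ consists of the $L_u$-Lipschitz functions on $[0,1]$ bounded by $R$.

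**Remark 1 (Two corrections to the printed formulas).** Cutting the integrals in (4) at the points $\xi_j$ gives the form used in [1,3]. On $[\xi_j,\xi_{j-1}]$, with $\xi_0=x$, one sums over the ways of sharing $\xi_j,\dots,\xi_n$ between $k$ and $f$. There are $\binom{n-j+1}{m}$ such ways. The permutation set printed in [1, eq. (9)] is one variable short and has $\binom{n-j}{m-1}$ elements. Our proof of Theorem 1 covers both versions. For stability we use (4), since the target equation $w_t=w_x$, on which [1] relies, needs the full sum (see Lemma 1).

Equation (1) of [1] also lists $u(0,t)=0$. This outflow value cannot be prescribed. The condition is absent from [2,3] and from the solution formula in [1], and we omit it.

## 3 Theorem: Controller is Jointly Lipschitz

Set

$$\beta_{n,m}=(n-m+1)\max_{1\le j\le n-m+1}\binom{n-j}{n-m+1-j}=(n-m+1)\binom{n-1}{m-1}$$

and, for $n\ge2$, with empty sums equal to zero,

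$$\kappa_n=B_f+B_f\sum_{m=2}^{n-1}\beta_{n,m}\kappa_{n-m+1},\qquad \lambda_n=1+\sum_{m=2}^{n-1}\beta_{n,m}\bigl(B_f\lambda_{n-m+1}+\kappa_{n-m+1}\bigr). \tag{6}$$

**Theorem 1 (Theorem 1 of [1]).** *Let $N\ge2$ and $B_f,L_f,R,L_u>0$. For $\mathbf f,\tilde{\mathbf f}\in\mathcal F_N^\star(B_f,L_f)$ and $v,\tilde v\in\mathcal V(R,L_u)$,*

$$|\mathcal U_N(\mathbf f,v)-\mathcal U_N(\tilde{\mathbf f},\tilde v)|\le\sum_{n=2}^N\frac{\lambda_nR^n}{n!}\,\|\mathbf f-\tilde{\mathbf f}\|_\star+\sum_{n=2}^N\frac{\kappa_n\,nR^{n-1}}{n!}\,\|v-\tilde v\|. \tag{7}$$

## 4 Proof of Theorem 1

Expand (3) until no kernel remains on the right. Then $k_n$ is a signed sum of iterated integrals, over intervals of length at most one, of products of values of $f_2,\dots,f_n$. The limits and evaluation points do not depend on $\mathbf f$.

Count the terms by a polynomial $c_n(b)$, a term with $d$ factors contributing $b^d$. Each $B_n^m$ consists of $\binom nm$ integrals. This holds for the printed version too, because $\sum_j\binom{n-j}{m-1}=\binom nm$. Hence

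$$c_n(b)=b+b\sum_{m=2}^{n-1}\binom nm c_{n-m+1}(b). \tag{8}$$

At $b=B_f$, equation (8) and its derivative are the two recursions (6), with $\beta_{n,m}$ lowered to $\binom nm=\frac nm\binom{n-1}{m-1}$. So $c_n(B_f)\le\kappa_n$ and $c_n'(B_f)\le\lambda_n$.

In (5), a term of $k_n$ with $d$ factors becomes an integral, of total mass at most $1/n!$, of a product of $d$ coefficient values and $n$ state values. Replace $(\mathbf f,v)$ by $(\tilde{\mathbf f},\tilde v)$ one factor at a time. The integral changes by at most

$$\frac1{n!}\Bigl(dB_f^{d-1}R^n\,\|\mathbf f-\tilde{\mathbf f}\|_\star+B_f^d\,nR^{n-1}\,\|v-\tilde v\|\Bigr).$$

Summing over the terms turns $dB_f^{d-1}$ into $c_n'(B_f)$ and $B_f^d$ into $c_n(B_f)$. This gives (7). ∎

## 5 Neural Operator Approximation

The admissible classes are compact by Arzelà–Ascoli. Theorem 1 and universal approximation therefore give neural operators that approximate $\mathcal U_N$ uniformly on them. This deduction is Theorem 2 of [1], and we leave it unchanged.

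From now on the plant is fixed and $\mathbf f$ is dropped from the notation. The stability theorem takes as given a surrogate $\widehat{\mathcal U}_N$ on $\mathcal V=\mathcal V(r_0,L_u)$ such that, for $v,\tilde v\in\mathcal V$,

$$|\widehat{\mathcal U}_N(v)-\mathcal U_N(v)|\le\varepsilon,\qquad|\widehat{\mathcal U}_N(v)-\widehat{\mathcal U}_N(\tilde v)|\le\hat L_U\|v-\tilde v\|,\qquad\hat L_U<1. \tag{9}$$

## 6 Closed Loop and Target System

### 6.1 Constants

Let $D_K,C_K,\Upsilon_K>0$ be any constants such that, with $A=D_Ke^{\Upsilon_K}$,

$$\|k_n(x,\cdot)\|_{L^2(T_n(x))}\le\sqrt{n!}\,A\,C_K^{n-1},\qquad n\ge2,\ x\in[0,1]. \tag{10}$$

The constants in [1] are those of [2, Proposition 1], whose defining inequality implies (10). Appendix A shows independently that such constants exist. For $0\le r<1/C_K$, put

$$\mathrm{Lip}_K(r)=A\sum_{n\ge2}n(C_Kr)^{n-1}=A\,\frac{C_Kr(2-C_Kr)}{(1-C_Kr)^2},\qquad\varepsilon_N(r)=\frac{A\,(C_Kr)^{N+1}}{C_K(1-C_Kr)}. \tag{11}$$

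Fix $0<r_0<\bar r:=\min(\mathrm{Lip}_K^{-1}(1),\rho_f)$, and write $L=\mathrm{Lip}_K(r_0)<1$. On the ball $\|v\|\le r_0$, Assumption 1 gives

$$\sum_m\sup|F_m[v]|\le M:=\frac{D_fr_0^2}{\rho_f-r_0}.$$

The number $K_n[v](x)$ is the inner product in $L^2([0,x]^n)$ of $v^{\otimes n}$ with $k_n(x,\cdot)/n!$, and the latter has norm at most $AC_K^{n-1}$. With a prime denoting the derivative in $v$, Cauchy–Schwarz gives, on the ball,

$$|K_n[v](x)|\le AC_K^{n-1}\|v\|^n,\qquad|(K_n'[v]g)(x)|\le nA(C_Kr_0)^{n-1}\|g\|_{L^2(0,x)}.$$

Summing over $n$ and integrating along segments, we get

$$|(K'[v]g)(x)|\le L\|g\|,\qquad|K[v](x)-K[\tilde v](x)|\le L\|v-\tilde v\|_{L^2(0,x)}, \tag{12}$$

$$|K[v](1)-\mathcal U_N(v)|\le\varepsilon_N(\|v\|)\le\frac{\varepsilon_N(r_0)}{r_0}\|v\|. \tag{13}$$

In particular $|K[v]|\le L\|v\|$. The partial sum $\mathcal U_N$ is likewise $L$-Lipschitz. This is the computation of [2], except that we keep the $L^2(0,x)$ norm in (12). The contraction in Section 8 depends on keeping it.

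### 6.2 Solutions

To have a loop that is defined before anything is known about its trajectory, we extend the surrogate from $\mathcal V$ to the ball. Let $G(v)$ be McShane's extension

$$\inf_{z\in\mathcal V}\bigl(\widehat{\mathcal U}_N(z)+\hat L_U\|v-z\|\bigr),$$

clipped to the interval $[\mathcal U_N(v)-\varepsilon,\ \mathcal U_N(v)+\varepsilon]$. Infima and maxima preserve a common Lipschitz bound, so

$$G=\widehat{\mathcal U}_N\ \text{on }\mathcal V,\qquad|G-\mathcal U_N|\le\varepsilon,\qquad\mathrm{Lip}(G)\le\ell:=\max(\hat L_U,L)<1. \tag{14}$$

The infimum can be taken over a countable dense set. Hence $t\mapsto G(u(t))$ is Borel whenever $u$ is.

Represent $u_0$ by a Borel function bounded by $\|u_0\|$, continuous if possible. A *solution* on $[0,T)$ is a Borel function $u:[0,1]\times[0,T)\to[-r_0,r_0]$ with the characteristic representation

$$u(x,t)=\int_{\max(y-1,0)}^tF[u(s)](y-s)\,ds+\begin{cases}u_0(y),&y\le1,\\G(u(y-1)),&y>1,\end{cases}\qquad y=x+t. \tag{15}$$

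Call a Borel function with values in $[-r_0,r_0]$ *regular* if it is Lipschitz along the characteristics $t\mapsto(y-t,t)$, uniformly in $y$. Let $\partial u$ be its derivative along them, set to zero where it does not exist. Then (15) says exactly that $u$ is regular, that $\partial u=F[u]$ a.e. on every characteristic, that $u(\cdot,0)=u_0$, and that $u(1,t)=G(u(t))$ for $t>0$.

### 6.3 Target system

The next lemma is the backstepping calculation of [3], done along characteristics for a function that need not solve the plant. The factor $I-K'$ that emerges also appears in the perturbed target system of [4].

**Lemma 1.** *If $u$ is regular, then $K[u]$ is Lipschitz along characteristics and, a.e. on each of them,*

$$\partial K[u]=F[u]+K'[u]\bigl(\partial u-F[u]\bigr). \tag{16}$$

*Moreover, $\partial u=F[u]$ a.e. on every characteristic if and only if $u-K[u]$ is constant on every characteristic.*

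*Proof.* Multiply (4) by $v^{\otimes n}/n!$ and integrate over $[0,x]^n$. The $\binom nm$ subsets contribute equally, so, with $p=n-m+1$,

$$\int_{T_n(x)}B_n^m[k_p,f_m]\,v^{\otimes n}=\frac1{(p-1)!}\int_{[0,x]^p}k_p(x,s,\eta)\,F_m[v](s)\,v^{\otimes(p-1)}(\eta)\,ds\,d\eta=\bigl(K_p'[v]F_m[v]\bigr)(x).$$

Next, (3) and the substitution $\eta=\xi+t$ give

$$K_n[u(t)](y-t)=-\int_{t\le\eta_n\le\dots\le\eta_1\le y}\Bigl(\int_t^{\eta_n}h_n(y-s,\eta-s)\,ds\Bigr)\prod_{i=1}^nu(\eta_i-t,t)\,d\eta.$$

The integrand is uniformly Lipschitz in $t$ and vanishes on the moving face $\eta_n=t$. We may therefore differentiate under the integral, with no boundary term:

$$\partial K_n[u]=F_n[u]-\sum_{m=2}^{n-1}K_{n-m+1}'[u]F_m[u]+K_n'[u]\,\partial u.$$

By Section 6.1, the sup-norms of all these terms are summable. Summing over $n$ gives (16).

With $e=\partial u-F[u]$, equation (16) reads $\partial(u-K[u])=e-K'[u]e$. Each of the two conditions in the lemma implies that $e=0$ a.e. in the $(x,t)$-strip. For the first, this is Fubini's theorem. For the second, it follows from $\operatorname{ess\,sup}|e|\le L\operatorname{ess\,sup}|e|$. In either case $K'[u]e$ vanishes identically in $x$ for a.e. $t$. Thus $\partial(u-K[u])=e$ a.e. on every characteristic, and each condition gives the other. ∎

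## 7 Practical Stability under the Surrogate Feedback

**Theorem 2 (Theorem 3 of [1]).** *Let Assumption 1 hold. Let $N\ge2$, $0<r_0<\bar r$ and $L=\mathrm{Lip}_K(r_0)$, and let $\widehat{\mathcal U}_N$ satisfy (9) with $\varepsilon>0$. Suppose that $u_0\in L^\infty(0,1)$ and*

$$\varepsilon+\varepsilon_N(r_0)<r_0(1-L),\qquad a:=\frac{1+L}{1-L}\|u_0\|<r_0. \tag{17}$$

*Put*

$$q_0=\frac{\varepsilon_N(r_0)}{r_0(1-L)}<1,\qquad\gamma=\frac{\varepsilon}{1-L-\varepsilon_N(r_0)/r_0}.$$

*Then (15) has a solution on $[0,\infty)$, unique on every interval $[0,T)$, and*

$$\|u(t)\|\le\phi(t):=\gamma+q_0^{\lfloor t\rfloor}\max(a-\gamma,0),\qquad t\ge0. \tag{18}$$

*In particular:*

*(i) (Forward invariance.) $\|u(t)\|<r_0$ for $t\ge0$.*

*(ii) (Practical stability.) $\|u(t)\|\le\max\Bigl(\frac{1+L}{1-L}\|u_0\|,\ \frac{\varepsilon+\varepsilon_N(r_0)}{1-L}\Bigr)$ for $t\ge0$.*

*(iii) (Practical attractivity.) $\|u(t)\|\le\frac{\varepsilon+\varepsilon_N(r_0)}{1-L}$ for $t\ge1$.*

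*(iv) (Practical asymptotic stability.) $\|u(t)\|\le\frac{1+L}{1-L}\,q_0^{\max(t-1,0)}\|u_0\|+\gamma$ for $t\ge0$.*

*Assume also, as in [1], that*

$$\mathrm{Lip}(u(t))\le L_u,\qquad t\ge0. \tag{19}$$

*Then $u\in C([0,\infty);L^\infty(0,1))$, and $u$ is the unique solution of (15) with $\widehat{\mathcal U}_N$ itself in place of $G$.*

**Remark 2.** Hypothesis (19) does not depend on our choice of extension. Continue $\widehat{\mathcal U}_N$ beyond $\mathcal V$ in any other way, and let $\tilde u\in C([0,T);L^\infty)$ be a trajectory of that loop that starts at $u_0$ and obeys (19). Until its norm first reaches $r_0$, it lies in $\mathcal V$ and so equals $u$. By (18), its norm never reaches $r_0$.

We read "classical solution" in [1] as that statement spells it out: continuity in $L^\infty$ together with the characteristic representation. Differentiability cannot be meant, because a corner of $u_0$ persists even when $F=0$.

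**Remark 3.** Part (iv) is stated in [1] under a stricter bound on $\|u_0\|$, which is not needed. The side assertions made there, that $q_0$ increases with $r_0$ and equals $\sup_{0<s\le r_0}\varepsilon_N(s)/(s(1-L))$, hold because $\varepsilon_N(s)/s$ and $\mathrm{Lip}_K(s)$ increase with $s$.

## 8 Proof of Theorem 2

*The envelope.* Consider the increasing affine map

$$\psi(s)=\frac{\varepsilon+s\,\varepsilon_N(r_0)/r_0}{1-L}=\gamma+q_0(s-\gamma).$$

By (17), $\gamma<r_0$. Thus $\phi$ is nonincreasing, $\phi(0)=\max(a,\gamma)<r_0$, and $\phi(t+1)=\psi(\phi(t))$. By (13) and (14),

$$|G(v)-K[v](1)|\le(1-L)\,\psi(\|v\|),\qquad\|v\|\le r_0. \tag{20}$$

*The fixed-point equation.* Define

$$(\Gamma u)(x,t)=K[u(t)](x)+W_u(x+t),\qquad W_u(y)=\begin{cases}u_0(y)-K[u_0](y),&y\le1,\\G(u(y-1))-K[u(y-1)](1),&y>1.\end{cases}$$

The solutions are exactly the regular fixed points of $\Gamma$. Indeed, for a solution, Lemma 1 makes $u-K[u]$ constant on each characteristic, and $W_u$ is its value where the characteristic starts. Conversely, a regular fixed point satisfies $\partial u=F[u]$ by Lemma 1. Setting $x=1$ gives $u(1,t)=G(u(t))$ for $t>0$. Setting $t=0$ gives $u(\cdot,0)-u_0=K[u(\cdot,0)]-K[u_0]$, so $u(\cdot,0)=u_0$ because $L<1$.

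*Invariance.* Let $\mathcal S$ be the set of regular functions on $[0,1]\times[0,\infty)$ with

$$\|u(t)\|\le\phi(t)\ \text{ for all }t,\qquad|\partial u|\le\Lambda:=\frac{1+L}{1-L}\,M.$$

Take $u\in\mathcal S$. For $y\le1$ we have $|W_u(y)|\le(1+L)\|u_0\|\le(1-L)\phi(0)$. For $y>1$, (20) gives $|W_u(y)|\le(1-L)\psi(\phi(y-1))=(1-L)\phi(y)$. Therefore, off the line $x+t=1$,

$$|(\Gamma u)(x,t)|\le L\phi(t)+(1-L)\phi(x+t)\le\phi(t).$$

On that line, $|\Gamma u|\le\phi(0)<r_0$. Since $W_u(x+t)$ is constant along characteristics, (16) gives $|\partial\Gamma u|\le M+L(\Lambda+M)=\Lambda$. Hence $\Gamma\mathcal S\subset\mathcal S$.

*Contraction.* For Borel functions $u,\tilde u$ with values in $[-r_0,r_0]$, and $\mu>0$, let

$$d=d(u,\tilde u)=\sup_{x,t}e^{-\mu(x+t)}|u(x,t)-\tilde u(x,t)|.$$

Then

$$\|u(t)-\tilde u(t)\|_{L^2(0,x)}\le\frac{d\,e^{\mu(x+t)}}{\sqrt{2\mu}},\qquad\|u(y-1)-\tilde u(y-1)\|\le d\,e^{\mu y}.$$

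Use the first bound and (12) for the two occurrences of $K[u]$ in $\Gamma u$. Use the second bound and (14) for $G$. The result is

$$d(\Gamma u,\Gamma\tilde u)\le\Bigl(\ell+\frac{2L}{\sqrt{2\mu}}\Bigr)\,d(u,\tilde u). \tag{21}$$

Choose $\mu$ so large that the factor is below one. The set $\mathcal S$ contains $0$. It is complete for $d$, since its defining bounds pass to pointwise limits. Banach's theorem gives a fixed point in $\mathcal S$, which is a global solution satisfying (18).

Estimate (21) does not require membership in $\mathcal S$. It also holds on every $[0,T)$, because $(\Gamma u)(t)$ involves only times up to $t$. This proves uniqueness among all solutions.

*The four bounds.* Part (i) follows from $\phi(0)<r_0$. Part (ii) follows from $\gamma=\psi(\gamma)\le\psi(r_0)$. Part (iii) follows from $\phi(1)=\psi(\phi(0))\le\psi(r_0)$. Part (iv) follows from $\lfloor t\rfloor\ge\max(t-1,0)$.

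*The surrogate itself.* Under (19), $u(t)\in\mathcal V$, so $G(u(t))=\widehat{\mathcal U}_N(u(t))$. Any solution of the loop closed by $\widehat{\mathcal U}_N$ takes values in the domain $\mathcal V$, hence solves (15) and equals $u$.

Finally, let $0<h\le\frac12$. Join $(x,t)$ to $(x,t+h)$ by a spatial segment and a characteristic segment, through whichever of $(x+h,t)$ and $(x-h,t+h)$ lies in the strip. This gives $\|u(t+h)-u(t)\|\le(L_u+M)h$. ∎

## 9 Conclusion

The Lipschitz bound of [1] comes from a polynomial that counts the terms of the controller. The local stability theorem comes from the invariance of one envelope under one contraction. The trajectory hypothesis (19) remains an assumption, as in [1]. It enters only at the last step, to keep the state in the domain of the surrogate and to give continuity in time.

## Appendix A. Kernel Constants

We show that Assumption 1 implies (10) for some constants. Let $b_m=D_f\,m!/\rho_f^{\,m-1}$ and

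$$g(r)=\sum_{m\ge2}\frac{b_mr^m}{m!}=\frac{D_fr^2}{\rho_f-r}.$$

Let $\Phi(x,r)$ be the time-$x$ flow of $\dot r=g(r)$. For complex $|r|\le\rho_f/2$ we have $|g(r)|\le D_f|r|$. So for $0\le x\le1$, the flow is holomorphic and bounded by $\rho_f/2$ on the disk $|r|<\delta:=\rho_fe^{-D_f}/2$.

Write $\Phi=\sum_{n\ge1}a_n(x)r^n/n!$. The flow identity $\Phi_x=g(r)\Phi_r$ gives $a_1=1$ and, for $n\ge2$,

$$a_n(0)=0,\qquad a_n'=b_n+\sum_{m=2}^{n-1}\binom nm b_m\,a_{n-m+1}.$$

By induction in (3)–(4), $|h_n(x,\cdot)|\le a_n'(x)$ and $|k_n(x,\cdot)|\le a_n(x)$. Cauchy's estimate then yields

$$|k_n|\le n!\,\frac{\rho_f}{2}\,\delta^{-n}=n!\,e^{D_f}\,\delta^{1-n}.$$

Since $T_n(x)$ has volume at most $1/n!$, (10) holds with $D_K=e^{D_f}$, $C_K=2e^{D_f}/\rho_f$ and any $\Upsilon_K>0$.

## References

[1] M. Krstic. Approximate feedback linearization for a nonlinear hyperbolic PDE class — Part II: Neural operator. arXiv:2607.04362, 2026.

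[2] M. Krstic. Approximate feedback linearization for a nonlinear hyperbolic PDE class — Part I: Volterra truncation. arXiv:2607.04361, 2026.

[3] M. Krstic. Feedback linearization of hyperbolic PDEs with Volterra nonlinearities. arXiv:2604.27400, 2026.

[4] M. Krstic. Adaptive and neural operator control of nonlinear Volterra hyperbolic PDEs. arXiv:2607.06425, 2026.

[5] R. Vazquez and M. Krstic. Control of 1-D parabolic PDEs with Volterra nonlinearities, Parts I and II. *Automatica*, 44, 2008.

[6] I. Karafyllis and M. Krstic. On the relation of delay equations to first-order hyperbolic partial differential equations. arXiv:1302.1128, 2013.

[7] T. A. Burton. *Stability by Fixed Point Theory for Functional Differential Equations.* Dover, 2006.

[8] A. Bielecki. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci. Cl. III*, 4:261–264, 1956.

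[9] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.
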